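# Macroscopic chaos requires modules in low-rank networks of bounded norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random modular networks can be chaotic at the level of population activities. We prove a converse. Consider a discrete-time rate network with a smooth bounded activation function. Let its connectivity be an arbitrary matrix of large rank $P$ and bounded operator norm, possibly added to a Gaussian background of much higher rank. Unless the low-rank part contains of order $P$ disjoint groups of neurons with overlapping incoming and outgoing weights, the collective dynamics over any fixed time is approximated by only $e^{o(P)}$ affine maps. Such groups are therefore necessary for a positive macroscopic Lyapunov exponent in the mean-field limit. Without a background, they are also necessary for producing information at a rate of order $P$ at fixed resolution. We then solve a family of random sigmoidal networks that share the spectrum of the modular model. Above the onset of coherent activity, the macroscopic exponent is comparable to a simple clustering index. When that index vanishes, an open region of the phase diagram lies exactly at the mean-field edge of chaos.

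---

*Introduction.*—Large neural circuits are often described by collective variables that are far fewer than their neurons. Each variable may be the activity of a dedicated population, or each neuron may carry a mixture of many variables [1]. Both arrangements correspond to low-rank connectivity [2], and they can have identical eigenvalues. Does the choice between them restrict what the collective variables can do?

Kuśmierz, Pereira-Obilinovic, Lu, Mastrovito and Mihalas [3] added $P$ randomly coupled populations to the classical random network of $N$ neurons [4,5]. For $1\ll P\ll N$, their mean-field theory predicts that population activities are chaotic whenever they are nonzero. They also ask how connectivity can hold a network near the edge of chaos. Their analysis leaves open whether macroscopic chaos comes from the modules themselves or only from the outlying eigenvalues that modules create.

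Earlier restrictions on networks without modules assume a distribution for the weights. At fixed rank, one Gaussian population supports only simple attractors, whereas sufficiently many populations can approximate any dynamics [6]. Some tasks have been found to need several populations [7]. Linear descriptions of nonlinear systems are known for Gaussian inputs to weakly correlated units [8], for most projections of a given distribution [9], and for covariances in random networks [10]. These results do not cover an arbitrary recurrent matrix, which selects its own states and may steer them into exceptional directions.

Here we prove that modules are necessary, assuming only that the low-rank connectivity has bounded norm. It may be random, trained or designed. The main step is a linearization theorem that covers every state in a fixed ball. It limits the sensitivity, the information production and the robust memory of networks without modules. We then show that rotating the model of Ref. [3] into a mixed basis replaces its macroscopic chaos by exact marginality.

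*Model.*—We study the dynamics

$$x(t+1)=\phi\big(Jx(t)+b(t)\big),\qquad J=S+W, \tag{1}$$

where $x(t)\in\mathbb R^N$ and $b(t)$ is an arbitrary deterministic input. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|x\|=|x|/\sqrt N$.

Fix $K\ge1$. The activation is $C^2$, with $|\phi|,|\phi'|\le1$ and $|\phi''|\le K$. The structured part $S$ is any deterministic matrix of rank at most $P\le N$ and operator norm at most $K$. The background is

$$W=\sum_{l=1}^{L}\sigma_l\,U_l\Xi_lU_l^T,\qquad L\le K,\quad 0\le\sigma_l\le K. \tag{2}$$

Each $U_l$ is a fixed $N\times d_l$ matrix with orthonormal columns. The $\Xi_l$ are independent matrices with i.i.d. centered Gaussian entries of variance $1/d_l$. Put $d=\min_l d_l$, with $d=\infty$ if $W=0$. Our macroscopic variable is the current $m(t)=Sx(t)$.

Let $u_i$ and $v_i$ be the $i$th row and column of $S$, multiplied by $\sqrt{N/P}$. They describe the incoming and outgoing weights of neuron $i$.

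**Definition.** A *$\gamma$-module* is a set of at least $\gamma N/P$ neurons for which there are unit vectors $\bar u,\bar v$ such that every member satisfies

$$|u_i\cdot\bar u|\ge\gamma\max(1,|u_i|),\qquad |v_i\cdot\bar v|\ge\gamma\max(1,|v_i|). \tag{3}$$

The matrix $S$ is *$\gamma$-modular* if it has at least $\gamma P$ disjoint $\gamma$-modules. A sequence of networks is *mixed* if, for every $\gamma>0$, only finitely many of its members are $\gamma$-modular.

Up to sign, the members of a module thus share a fixed fraction of their input pattern and of their output pattern. A module has at most $K^2\gamma^{-2}N/P$ members, so its size is of order $N/P$. The populations of Ref. [3] are the extreme case, with identical rows and identical columns within each module.

*Linearization.*—When $W=0$, trajectories of fixed length can always be approximated by a list of $e^{CP}$ constant maps. Without modules, affine maps make the constant $C$ arbitrarily small.

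**Theorem 1.** *For all $K$, $T$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Suppose that $P\ge1/\gamma$, that $d\ge P/\gamma$, and that $S$ is not $\gamma$-modular. Then there is a deterministic list of at most $e^{\varepsilon P}$ tuples $(\Lambda_0,\dots,\Lambda_T)$ of $K^T$-Lipschitz affine maps such that, for every $x(0)$ with $\|x(0)\|\le2$, some tuple satisfies*

$$\max_{t\le T}\big\|m(t)-\Lambda_t(m(0))\big\|\le\varepsilon \tag{4}$$

*with probability at least $1-\varepsilon$ over $W$. If $W=0$, this holds for every such $x(0)$.*

The proof is in Appendices A–C. We draw the state from an arbitrary distribution and observe it through very strong noise, which reveals little information. The absence of modules forces the posterior mean to respond almost linearly along the input directions of most neurons. This yields the Gaussian integration-by-parts formula, although the posterior need not be Gaussian. Each neuron can then be replaced by its mean slope.

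*Necessity of modules.*—Consider a sequence of networks with $K$ fixed, $P\to\infty$ and $d/P\to\infty$. Let $\xi,\xi'$ be independent centered Gaussian vectors, isotropic in a $P$-dimensional space containing the rows of $S$, with $\mathbb E\|\xi\|^2=1$. Fix $0<s\le1/2$. We use three measures of collective dynamics.

The first is sensitivity. Start two replicas from $x^\pm(0)=x_0+s\xi\pm\eta\xi'$, where $x_0$ is deterministic and $\|x_0\|\le1$. The shared jitter $s\xi$ avoids exceptional starting points such as unstable equilibria. Define

$$G(t)=\limsup_{\eta\to0}\limsup_{P\to\infty}\frac{\mathbb E\|m^+(t)-m^-(t)\|}{2\eta},\qquad \lambda_{\rm coh}=\limsup_{t\to\infty}\frac{\ln G(t)}t. \tag{5}$$

As in mean-field theory [3,5], size tends to infinity before time.

The second is information production, for which time tends to infinity first. Let $\mathcal N(\delta,T)$ be the largest number of trajectories from $[-1,1]^N$ such that any two have $\|m(t)-m'(t)\|>\delta$ for some $t<T$. The entropy at resolution $\delta$ is $H(\delta)=\limsup_{T\to\infty}T^{-1}\ln\mathcal N(\delta,T)$.

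The third is memory. A state $x\in[-1,1]^N$ is *recalled* if the trajectory from $x+s\xi$ satisfies $\|m(T)-Sx\|\le\theta$ with probability at least $1/2$. Let $\mathcal M$ be the largest number of recalled states whose currents $Sx$ are pairwise at least $\delta$ apart.

**Theorem 2.** *Every mixed sequence as above has the following properties.*

*(a) $G(t)\le K/s$ for all $t\ge1$. In particular, $\lambda_{\rm coh}\le0$.*

*(b) If $W=0$, then $H(\delta)=o(P)$ for every $\delta>0$.*

*(c) If $W=0$, and $T$, $\delta$ and $0<\theta\le\delta/8$ are fixed, then*

$$\ln\mathcal M\le\big[C_0\theta^2/(s\delta)^2+o(1)\big]P$$

*with an absolute constant $C_0$.*

If any of these conclusions fails, then infinitely many of the networks are $\gamma$-modular for one fixed $\gamma>0$. Modular networks can violate each conclusion. Appendix D proves the theorem and gives examples for (b) and (c). The next result gives examples for (a).

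*Mean-field analysis.*—For random couplings, clustering is also sufficient for chaos in the coherent phase. Take

$$S=\sigma_\mu U\Xi^{(P)}U^T,\qquad W=\sigma\Xi^{(N)}, \tag{6}$$

with independent Gaussian matrices normalized as in (2). The expectation in (5) now includes $S$. The $N\times P$ matrix $U$ has orthonormal columns and rows of equal length. By rotation invariance, the law of the spectrum of $J$ does not depend on $U$.

Let $\rho_{ik}$ be the cosine of the angle between rows $i$ and $k$ of $U$, and define the probability measure

$$\nu^{(N)}=\frac P{N^2}\sum_{i,k}\rho_{ik}^2\,\delta_{|\rho_{ik}|}.$$

Assume that $P\to\infty$, $P/N\to0$ and $\nu^{(N)}\to\nu$ weakly. Write $\nu_j=\int\rho^j\,d\nu$. We call $\nu_2$ the *clustering index*. A similar sum of fourth powers controls Gaussian equivalence in Ref. [8].

Let $F(a,A)=\mathbb E\phi(X)\phi(X')$ for centered jointly Gaussian variables with variances $A$ and covariance $a$. Put $F_\nu(a,A)=\int\rho^{-1}F(\rho a,A)\,d\nu$, where for odd $\phi$ the integrand extends continuously to $\rho=0$. The mean-field equations are

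$$q_m(t+1)=F_\nu(a,A),\qquad q(t+1)=F(A,A), \tag{7}$$

where $a=\sigma_\mu^2q_m(t)$, $A=a+\sigma^2q(t)$ and $q_m(0)=q(0)=s^2$.

Let $\mathrm g(A)=\mathbb E\phi'(\sqrt AZ)$ for a standard Gaussian $Z$, and let $q^*$ be the largest solution of $q=F(\sigma^2q,\sigma^2q)$. The threshold for coherent activity found in Ref. [3] is $\sigma_\mu^*=1/\mathrm g(\sigma^2q^*)$.

**Theorem 3.** *Let $b=0$ and $x_0=0$. Assume also that $\phi$ is odd, that $\phi'(0)=1$, and that $\phi'$ is positive and decreasing on $[0,\infty)$. For the networks (6) with $\sigma_\mu>\sigma_\mu^*$,*

$$G(t)^2=\sigma_\mu^2\prod_{j<t}\sigma_\mu^2\,\partial_aF_\nu\big(a(j),A(j)\big). \tag{8}$$

*Moreover, $\inf_tq_m(t)>0$ and*

$$c\,\nu_2\le\lambda_{\rm coh}\le C\,\nu_2, \tag{9}$$

*where $c,C>0$ depend only on $\phi,\sigma,\sigma_\mu,s$. If $\nu_2=0$ and also $\sigma_\mu>\sigma^2$, then the amplification of the complete state, defined by (5) with $x^\pm$ in place of $m^\pm$, stays between two positive constants.*

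The proof is in Appendix E. Disjoint populations have $\nu=\delta_1$, and (7) and (8) then recover the formulas of Ref. [3].

Suppose instead that each neuron belongs to $k\ge2$ of $P$ assemblies, with one neuron for every choice of assemblies and signs. For fixed $k$ one finds $\nu=\delta_{1/k}$, so $\lambda_{\rm coh}$ is of order $k^{-2}$. If $k\to\infty$, then $\nu_2=0$, and the whole region $\sigma_\mu>\max(\sigma_\mu^*,\sigma^2)$ is active and exactly marginal. A related pinning of the gain occurs at fixed rank [6] and in networks with an explicit gain variable [11].

*Multilevel generalization.*—Let all of $J$ have the form (2), with $d_1\to\infty$ and $d_{l+1}/d_l\to\infty$. The hierarchy of Ref. [3] is the special case in which the subspaces come from nested partitions.

For arbitrary subspaces, fix realizations of the first $j$ terms with bounded norm and call their sum $S$. Take $P=\min(N,d_1+\dots+d_j)$, so that the remaining terms form an admissible background. By Theorem 2(a), a positive exponent (5) at this level forces, along a subsequence, of order $d_j$ modules of size comparable to $N/d_j$. Chaos at several scales therefore requires modules of several sizes. We do not claim that they must be nested.

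*Conclusion.*—In low-rank networks of bounded norm, mean-field macroscopic chaos implies that neurons cluster by their connectivity. Eigenvalues do not reveal this distinction, since the networks (6) share one spectral law and range from chaotic to exactly marginal.

Three limits of the result should be kept in mind. It does not exclude chaos confined to $o(P)$ directions. It does not cover diverging norms, as in the random-mode model [12], where a norm of order $\sqrt{N/P}$ produces chaos without clusters. Finally, $\gamma$ comes from a compactness argument, and finding its optimal size remains open.

# End matter

## Appendix A: Preliminaries

We use the following standard facts [13,14].

* **Concentration.** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $\ell^2$, and $\Pr(\pm(f-\mathbb Ef)\ge r)\le e^{-r^2/2\ell^2}$.
* **Matrix norms.** The operator norm of $\Xi_l$ has bounded moments and is at most 3 with probability tending to one.
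* **Nets.** A ball of radius $r$ in a $P$-dimensional normed space has an $\alpha$-net of at most $(1+2r/\alpha)^P$ points.
* **Sudakov's inequality.** If $M$ points in the image of the Euclidean unit ball under a matrix $B$ are pairwise at least $\delta$ apart, then $\delta^2\ln M\le C_1|B|^2$, with $C_1$ absolute.
* **Conditioning.** Apply the matrices $\Xi_l$ to unit vectors, one at a time. Suppose each vector is determined by earlier products and independent randomness, and is orthogonal to all vectors previously given to the same matrix. Then, given the past, each product is centered Gaussian with covariance $I/d_l$.

The assumptions on $S$ give, for every $y\in\mathbb R^N$,

$$\frac1N\sum_i(u_i\cdot y)^2\le\frac{K^2|y|^2}P,\qquad\frac1N\sum_i|u_i|^2\le K^2, \tag{10}$$

and the same bounds hold for the $v_i$.

**Lemma 1.** *For $R\ge1$ and $\kappa\in(0,1)$ there is $\gamma=\gamma(K,R,\kappa)>0$ with the following property. If $S$ is not $\gamma$-modular, there is a set $\mathcal I$, omitting at most $3K^2N/R^2$ neurons, such that $|u_i|,|v_i|\le R$ on $\mathcal I$ and every tensor $Q$ of order three satisfies*

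$$\frac1N\sum_{i\in\mathcal I}Q[v_i,u_i,u_i]^2\le\frac{\kappa|Q|^2}P. \tag{11}$$

*Proof.* Put $\beta=\kappa/(2K^2R^2+R^6)$ and $\gamma=\beta^2/R^4$. First discard the neurons with $|u_i|>R$ or $|v_i|>R$. By (10) there are at most $2K^2N/R^2$ of them.

Call $k$ a partner of $i$ if $|u_i\cdot u_k|\ge\beta$ and $|v_i\cdot v_k|\ge\beta$, allowing $k=i$. While some remaining neuron $i$ has at least $\beta N/P$ remaining partners, remove those partners as a group. Each group is a $\gamma$-module, with $\bar u=u_i/|u_i|$ and $\bar v=v_i/|v_i|$. By (10) it has at most $K^2R^2N/(\beta^2P)$ members. There are fewer than $\gamma P$ groups, so at most $K^2N/R^2$ neurons are removed.

Let $\mathcal I$ be the remainder. For $i\in\mathcal I$,

$$\frac PN\sum_{k\in\mathcal I}|v_i\cdot v_k|(u_i\cdot u_k)^2\le\beta K^2R^2+\beta K^2R^2+\beta R^6=\kappa.$$

The first two terms bound the contributions with $|v_i\cdot v_k|<\beta$ and with $|u_i\cdot u_k|<\beta$, by (10) and Cauchy–Schwarz. The third bounds the contribution of partners. Hence the Gram matrix of the tensors $v_i\otimes u_i\otimes u_i$ has operator norm at most $\kappa N/P$, which is (11). ∎

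## Appendix B: Approximate integration by parts

**Lemma 2.** *For $M,\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $w,h$ be real random variables with $\mathbb Ew^2\le M$ and $\mathbb Ee^{4|h-c|}\le M$ for some constant $c$. Suppose that $\Gamma(r)=\mathbb E[we^{rh}]/\mathbb Ee^{rh}$ is within $\varepsilon'$ of an affine function in $L^1[-1,1]$. Then*

$$\big|\mathrm{Cov}(w,\psi(h))-\mathbb E\psi'(h)\,\mathrm{Cov}(w,h)\big|\le\varepsilon \tag{12}$$

*for every $C^2$ function with $|\psi|,|\psi'|,|\psi''|\le M$.*

*Proof.* By translation we may take $c=0$. Suppose that triples $(w_n,h_n,\psi_n)$ violate (12) while the distance of $\Gamma_n$ from the affine functions tends to zero. Along a subsequence, $(w_n,h_n)\to(w,h)$ in law and $(\psi_n,\psi_n')\to(\psi,\psi')$ locally uniformly.

Hölder's inequality bounds $(1+|w_n|)e^{|h_n|}$ in $L^{4/3}$. Therefore all expectations in (12) converge, and $\Gamma_n\to\Gamma$ boundedly on $[-1,1]$. The limit $\Gamma$ is affine. Its value and slope at zero give

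$$\mathbb E\big[(w-\mathbb Ew)e^{rh}\big]=\mathrm{Cov}(w,h)\,r\,\mathbb Ee^{rh},\qquad |r|<1.$$

Both sides are analytic in the strip $|\mathrm{Re}\,r|<1$, so the identity holds for imaginary $r$. Thus, for the limiting pair, the left side of (12) vanishes on Fourier modes. It then vanishes on smooth compactly supported functions, and by bounded approximation on $\psi$. This is a contradiction. ∎

We now use stochastic localization [15,16]. Let $z\in\mathbb R^N$ have a finitely supported law $\mu$. Observe $Y_\tau=\tau z+B_\tau$, where $B$ is an independent standard Brownian motion. The posterior given the observations up to time $\tau$ is

$$\mu_\tau(z)\propto\mu(z)\exp\big(Y_\tau\cdot z-\tau|z|^2/2\big).$$

A subscript $\tau$ will denote moments under $\mu_\tau$. We need three standard properties:

1. For every $f$, $\mathbb E_\tau f$ is a martingale, and $d\,\mathbb E_\tau f=\mathrm{Cov}_\tau(f,z)\cdot d\tilde B_\tau$ for a standard Brownian motion $\tilde B$.
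2. $\mathbb E\,\mathrm{KL}(\mu_\tau\|\mu)\le\tau\,\mathbb E|z|^2/2$.
3. Given the observations up to $\tau_0$, the process $\mu_{\tau_0+\tau}$ is the same process started from $\mu_{\tau_0}$.

For $b\in\mathbb R^N$, put

$$h_i=u_i\cdot z,\qquad\phi_i=\phi(h_i+b_i),\qquad a_i(\tau)=\mathbb E_\tau\phi'(h_i+b_i).$$

Write $\langle X_i\rangle=N^{-1}\sum_{i\in\mathcal I}\mathbb EX_i$. This is integration against a measure of mass at most one. The variable $h_i-u_i\cdot Y_\tau/\tau$ is centered Gaussian with variance at most $R^2/\tau$. Hence

$$\big\langle\mathbb E_\tau e^{4|h_i-u_i\cdot Y_\tau/\tau|}\big\rangle\le2e^{8R^2/\tau},\qquad\big\langle(\mathrm{Var}_\tau h_i)^2\big\rangle\le3R^4/\tau^2. \tag{13}$$

**Lemma 3.** *For all $K,R,\Delta,\varepsilon$ there is $\kappa>0$ with the following property. Let $\mathcal I$ be as in Lemma 1, and let $\mu$ and $b$ be arbitrary. Let $y=y(z)\in\mathbb R^N$ satisfy $|y|\le3K^2\sqrt P$, and put $w_i=v_i\cdot y$. If $\tau$ is independent and uniform on $[\Delta/2,\Delta]$, then*

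$$\big\langle|\mathrm{Cov}_\tau(w_i,\phi_i)-a_i(\tau)\mathrm{Cov}_\tau(w_i,h_i)|\big\rangle\le\varepsilon. \tag{14}$$

*Proof.* Constants $C$ depend only on $K,R,\Delta$. Write $\mathbb E_\tau y=\Psi_\tau(Y_\tau)$. The function $\Psi_\tau$ is smooth, with $\nabla\Psi_\tau(Y_\tau)=\mathrm{Cov}_\tau(y,z)$. By property 1 and the Itô isometry, $\mathcal D_\tau=\mathbb E|\nabla\Psi_\tau(Y_\tau)|^2$ satisfies

$$\int_0^\infty\mathcal D_\tau\,d\tau\le9K^4P. \tag{15}$$

For the pair $(w_i,h_i)$ under $\mu_\tau$, the function in Lemma 2 is

$$\Gamma_i(r)=v_i\cdot\Psi_\tau(Y_\tau+ru_i).$$

Let $e_i$ be its $L^1[-1,1]$ distance from the affine functions.

Fix $\tau$ and condition on $z$, so that $Y_\tau$ is Gaussian with covariance $\tau I$. Let $\Psi^\flat$ be the Hermite expansion of $\Psi_\tau$ for this Gaussian law, truncated at degree $n$. For a term of degree $k$, the mean squares of the gradient and Hessian are $k/\tau$ and $k(k-1)/\tau^2$ times the mean square of the term. Summing over degrees and averaging over $z$ gives

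$$\mathbb E|(\Psi_\tau-\Psi^\flat)(Y_\tau)|^2\le\frac{\tau\mathcal D_\tau}n,\qquad\mathbb E|\nabla^2\Psi^\flat(Y_\tau)|^2\le\frac{n\mathcal D_\tau}\tau. \tag{16}$$

Taylor's formula for the polynomial part gives

$$e_i\le\int_{-1}^1\Big(|v_i\cdot(\Psi_\tau-\Psi^\flat)|+|\nabla^2\Psi^\flat[v_i,u_i,u_i]|\Big)(Y_\tau+ru_i)\,dr.$$

For $|r|\le1$, Cauchy–Schwarz applied to the Gaussian likelihood ratio shows that

$$\mathbb E|f(Y_\tau+ru_i)|\le e^{R^2/2\tau}\big(\mathbb Ef(Y_\tau)^2\big)^{1/2}.$$

This also holds when $f$ depends on $z$. Use it to remove the shifts, and then average over $i$ using (10), (11) and (16). Averaging over $\tau$ with (15), we obtain

$$\langle e_i\rangle\le C\big(n^{-1/2}+(\kappa n)^{1/2}\big)\le C\kappa^{1/4}$$

for $n=\lceil\kappa^{-1/2}\rceil$.

By (10), $\langle\mathbb E_\tau w_i^2\rangle\le9K^6$. The integrand of (14) is at most $2(\mathbb E_\tau w_i^2\,\mathrm{Var}_\tau h_i)^{1/2}$, so by (13) and Hölder its $L^{4/3}$ norm is at most $C$.

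Apply Lemma 2 with $M\ge K$ and tolerance $\varepsilon/2$. By Markov's inequality, its hypotheses fail on a set of measure at most $C/M+C\kappa^{1/4}/\varepsilon'$. That set contributes at most $C$ times the fourth root of its measure to (14). Choosing $M$ large and then $\kappa$ small completes the proof. ∎

## Appendix C: Proof of Theorem 1

We first treat a single time step.

**Proposition.** *For all $K$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. If $P\ge1/\gamma$ and $S$ is not $\gamma$-modular, then for every $b$ there is a list of at most $e^{\varepsilon P}$ pairs $(D,c)$, with $D$ diagonal, $|D_{ii}|\le1$ and $c\in\mathbb R^N$, such that every $x$ with $\|x\|\le2$ satisfies*

$$\|S\phi(Sx+b)-SDSx-c\|\le\varepsilon \tag{17}$$

*for some pair.*

*Proof.* Put $\alpha=\varepsilon/(25K^2)$ and $R=K/\alpha$. Choose an integer $k$ with

$$3K^3(4/k)^{1/4}(3R^4/\alpha^2)^{1/4}\le\alpha^2/2. \tag{18}$$

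Let $\Delta=\alpha/k$. Take $\kappa$ from Lemma 3 with tolerance $\alpha^2/2$, and then $\gamma$ and $\mathcal I$ from Lemma 1. Use the coordinate $z=\sqrt{P/N}\,x$, so that $h_i=(Sx)_i$ and $|z|^2\le4P$. Let $\mu$ be any finitely supported law on this ball.

The $a_i(\tau)$ are martingales bounded by 1, so their increments are orthogonal. Divide $[\alpha,2\alpha]$ into $k$ equal intervals. Throughout one of them, say $[\tau_0,\tau_0+\Delta]$,

$$\langle(a_i(\tau)-a_i(\tau_0))^2\rangle\le1/k.$$

The corresponding fourth moment is at most $4/k$.

Condition on the observations up to $\tau_0$. Set $D_{ii}=a_i(\tau_0)$ on $\mathcal I$ and $D_{ii}=0$ elsewhere, and define

$$y(z)=\frac PN\sum_{i\in\mathcal I}v_i(\phi_i-D_{ii}h_i).$$

Then $|y|\le K(1+2K)\sqrt P\le3K^2\sqrt P$, and

$$\mathbb E_\tau|y-\mathbb E_\tau y|^2=\frac PN\sum_{i\in\mathcal I}\big[\mathrm{Cov}_\tau(w_i,\phi_i)-a_i(\tau_0)\mathrm{Cov}_\tau(w_i,h_i)\big].$$

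Take $\tau-\tau_0$ uniform on $[\Delta/2,\Delta]$. With $a_i(\tau)$ in place of $a_i(\tau_0)$, Lemma 3 applied to $\mu_{\tau_0}$ bounds the expectation of the right side by $\alpha^2P/2$. The cost of this replacement is at most

$$P\big\langle|a_i(\tau)-a_i(\tau_0)|\,(\mathbb E_\tau w_i^2)^{1/2}(\mathrm{Var}_\tau h_i)^{1/2}\big\rangle\le\alpha^2P/2.$$

Here we used Hölder's inequality with exponents $4,2,4$, the bound (13) with $\tau\ge\alpha$, and (18).

Property 2 gives $\mathbb E\,\mathrm{KL}(\mu_\tau\|\mu)\le4\alpha P$. By Markov's inequality, some realization has both

$$\mathbb E_\tau|y-\mathbb E_\tau y|^2\le3\alpha^2P,\qquad\mathrm{KL}(\mu_\tau\|\mu)\le12\alpha P.$$

For this realization, the set $E=\{|y-\mathbb E_\tau y|^2\le6\alpha^2P\}$ has $\mu_\tau(E)\ge1/2$. Since $\mathrm{KL}(\mu_\tau\|\mu)\ge\mu_\tau(E)\ln(1/\mu(E))-\ln2$, it follows that

$$\mu(E)\ge\tfrac14e^{-24\alpha P}. \tag{19}$$

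Take $c=\sqrt{N/P}\,\mathbb E_\tau y$. On $E$, the left side of (17) is at most $\sqrt6\,\alpha+\sqrt3\,K\alpha\le5K\alpha$. The second term accounts for the neurons outside $\mathcal I$.

The left side of (17) depends only on the projection of $x$ onto the row space of $S$. Choose an $\alpha$-net of the ball in that space, with at most $(5/\alpha)^P$ points. Apply (19) repeatedly, with $\mu$ uniform on the points not yet covered. At most $1+4e^{24\alpha P}P\ln(5/\alpha)$ rounds cover the net, and this is below $e^{\varepsilon P}$ for large $P$. Both maps in (17) are $K^2$-Lipschitz, so the error on the whole ball is at most $7K^2\alpha\le\varepsilon$. ∎

Suppose first that $W=0$. Apply the Proposition, with tolerance $\varepsilon_1$, to each of $b(0),\dots,b(T-1)$. Along any trajectory, $m(t+1)$ is within $\varepsilon_1$ of $SD_tm(t)+c_t$ for a pair in the $t$th list. Composing these maps gives at most $e^{\varepsilon_1TP}$ tuples, with Lipschitz constant at most $K^T$ and error at most $TK^T\varepsilon_1$. A small $\varepsilon_1$ proves the theorem in this case.

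Now include the background, and let constants $C$ depend on $K$ and $T$. For each $l$, apply Gram–Schmidt to $U_l^Tx(0),U_l^Tx(1),\dots$, choosing a new orthogonal direction if a vector is dependent on earlier ones. Gaussian conditioning gives

$$Wx(t)=\sum_l\sum_{j\le t}\sigma_l\,\omega_{ltj}\,\zeta_{lj},\qquad|\omega_{ltj}|\le2. \tag{20}$$

The $\zeta_{lj}$ are independent centered Gaussian vectors with covariance $(N/d_l)U_lU_l^T$. Their joint law does not depend on $x(0)$.

For deterministic coefficients $\omega$, let $\mathbf m(x,\omega,\zeta)$ be the path of currents from $x$ when the background is replaced by the external input (20). This path is $C$-Lipschitz in $x$ and in $\zeta$. It is also $C$-Lipschitz in $\omega$ when all $\|\zeta_{lj}\|\le2$.

As a function of the standard Gaussians underlying $\zeta$, the path is $C/\sqrt d$-Lipschitz. It takes values in a space of dimension at most $(T+1)P$. The variance bound in each coordinate, followed by the tail bound, gives

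$$\Pr\Big(\max_t\|\mathbf m_t-\mathbb E\mathbf m_t\|>C\sqrt{P/d}+\varepsilon_1\Big)\le e^{-d\varepsilon_1^2/C}.$$

Take a union bound over an $\varepsilon_1$-net of pairs $(x,\omega)$, with $x$ in the row space of $S$. This net has at most $(5/\varepsilon_1)^{P+C}$ points. For large $d/P$ we obtain a set $\mathcal G$ of values of $\zeta$, of probability at least $1-\varepsilon$, on which all $\|\zeta_{lj}\|\le2$. Any two members of $\mathcal G$ give paths within $C\varepsilon_1$ of each other, for all $(x,\omega)$.

Fix $\zeta^*\in\mathcal G$. Whenever $\zeta\in\mathcal G$, the true path is within $C\varepsilon_1$ of $\mathbf m(x(0),\omega,\zeta^*)$ for one of boundedly many net points $\omega$. Apply the case $W=0$, with tolerance $\varepsilon/2$, to each of these inputs and merge the lists. For small $\varepsilon_1$ and large $P$, this proves Theorem 1. ∎

## Appendix D: Proof of Theorem 2

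For any fixed $T$ and $\varepsilon$, Theorem 1 applies to all but finitely many networks of a mixed sequence. We also use the following consequence of concentration. If $f\ge0$ is $\ell$-Lipschitz for $\|\cdot\|$ and $P$ is large, then

$$\Pr(f(\xi)\le\theta)\ge\tfrac13e^{-\varepsilon P}\quad\Longrightarrow\quad\big(\mathbb Ef(\xi)^2\big)^{1/2}\le\theta+2\ell\sqrt\varepsilon. \tag{21}$$

**(a)** Fix $t\ge1$ and $\eta\le1/2$, and put $r^2=s^2+\eta^2\le1/2$. Let $\Phi(\xi)$ be the current at time $t$ from the initial state $x_0+r\xi$. This state has norm at most 2 with probability tending to one.

By Theorem 1 and Fubini's theorem, outside a set of backgrounds of probability at most $5\varepsilon$, the operator norm of $W$ is at most $3K^2$ and (4) holds with probability at least $1/2$ over $\xi$. Fix such a background. Then one affine map $c+B\xi$ is within $\varepsilon$ of $\Phi(\xi)$ with probability at least $e^{-\varepsilon P}/2$.

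Both maps have Lipschitz constants depending only on $K$ and $t$. By (21), their root-mean-square distance is at most $C\sqrt\varepsilon$. Since $\|\Phi\|\le K$ and $\xi$ is centered,

$$(\mathbb E\|B\xi\|^2)^{1/2}\le K+C\sqrt\varepsilon.$$

Each of $(s\xi\pm\eta\xi')/r$ has the law of $\xi$. Including the exceptional backgrounds, we get

$$\mathbb E\|m^+(t)-m^-(t)\|\le\frac{2\eta}r(K+C\sqrt\varepsilon)+2C\sqrt\varepsilon+10K\varepsilon.$$

Let $P\to\infty$ and then $\varepsilon\to0$. Since $r\ge s$, this gives $G(t)\le K/s$.

**(b)** Fix $T$ and take $\varepsilon=\min(\delta/8,1/2)$. Measure paths by the maximum of $\|\cdot\|$ over time. For each tuple, the approximating paths that occur in (4) have norm at most $K+1$. They lie in an affine space of dimension at most $P$, because $m(0)$ lies in the range of $S$. They are therefore covered by $(1+16(K+1)/\delta)^P$ balls of radius $\delta/4$.

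The true paths thus fall into at most $C^P$ classes of diameter at most $\delta$, where $C$ depends on $K$ and $\delta$ but not on $T$. Theorem 1 is uniform in the input and the initial state, so the same holds in every later window of length $T$. Hence $\mathcal N(\delta,nT)\le C^{nP}$, and $\limsup H(\delta)/P\le(\ln C)/T$. Now let $T\to\infty$.

**(c)** For each recalled state $x$, some map $\Lambda_T$ in the list satisfies

$$\|\Lambda_T(Sx+sS\xi)-Sx\|\le\theta+\varepsilon$$

with probability at least $e^{-\varepsilon P}/3$. One map serves at least $\mathcal Me^{-\varepsilon P}$ of the states. Let $B$ be the linear part of $x\mapsto\Lambda_T(Sx)$, so that $\mathbb E\|B\xi\|^2=|B|^2/P$. For small $\varepsilon$, (21) gives

$$\|\Lambda_T(Sx)-Sx\|^2+s^2|B|^2/P\le4\theta^2$$

for each of these states. The vectors $Bx/\sqrt N$ are therefore pairwise at least $\delta-4\theta\ge\delta/2$ apart. Sudakov's inequality gives

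$$\ln\mathcal M\le\varepsilon P+16C_1\theta^2P/(s\delta)^2,$$

and $\varepsilon$ is arbitrary. ∎

**Examples.** Take $\phi=\tanh$ and $P$ disconnected copies of a small circuit, with each unit replaced by a population of identical neurons. Fix a binary code of length $P$ with $e^{cP}$ words at pairwise Hamming distance at least $P/4$. A greedy choice provides one.

For (b), use two units with weight matrix $\beta\,(2,1)^T(1,-3/2)$. Their currents $(2z,z)$ evolve by $z\mapsto\beta(\tanh2z-\tfrac32\tanh z)$. This map vanishes at $0$ and at $z_0=\operatorname{artanh}3^{-1/2}$, and is positive in between. For large $\beta$, two disjoint closed subintervals each map onto $[0,z_0]$, so every binary itinerary occurs. Choosing a codeword at each time gives $H(\delta)\ge cP$ for some fixed $\delta>0$.

For (c), use one unit with self-coupling 3 and stable states $\pm x^*$. The codewords give $e^{cP}$ states with a fixed separation $\delta$. The jitter flips each population with probability at most $e^{-(x^*)^2/2s^2}$. For large $T$ and $P$, all these states are therefore recalled with $\theta=O(e^{-1/5s^2})$. This violates the bound in (c) when $s$ is small.

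## Appendix E: Proof of Theorem 3

Because $\phi$ is odd, the Hermite expansion gives

$$F(a,A)=\sum_{k\ \rm odd}f_k(A)a^k,\qquad F_\nu(a,A)=\sum_{k\ \rm odd}f_k(A)\nu_{k-1}a^k,$$

with all $f_k\ge0$. Here $f_1=\mathrm g(A)^2$ and $f_3=(\mathbb E[Z\phi''(\sqrt AZ)])^2/6A$. Both are positive and continuous for $A>0$. Also, $\partial_aF=\mathbb E\phi'(X)\phi'(X')$ is continuous on $|a|\le A$ and lies in $(0,1]$.

**Derivation of (8).** Fix $\eta>0$ and put $\Pi_1=UU^T$ and $\Pi_2=I$. We show by induction that all overlaps $x^\pm(t)\cdot\Pi_jx^\pm(t')/N$ converge in probability, with limit zero when $t\ne t'$. At equal times, call the limits $q_m,q$ within a replica and $\tilde q_m,\tilde q$ between replicas. Initially,

$$q_m=q=s^2+\eta^2,\qquad\tilde q_m=\tilde q=s^2-\eta^2.$$

Assume the claim up to time $t$, with $|\tilde q_m|<q_m$ at each time so far. After either projection, the sums and differences of the replicas are asymptotically orthogonal and have positive limiting norms. Gaussian conditioning then gives $\|Jx^\pm(t)-Z^\pm\|\to0$ in probability. Here $(Z^+,Z^-)$ is centered Gaussian and independent of the past, with

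$$\mathbb EZ_i^+Z_k^-=\sigma_\mu^2\tilde q_m\rho_{ik}+\sigma^2\tilde q\,\delta_{ik}.$$

The same formula without tildes holds within a replica.

Overlaps involving $\phi(Z^\pm)$ are $O(P^{-1/2})$-Lipschitz in the underlying standard Gaussians, so they concentrate around their conditional means. Overlaps with earlier states have mean zero because $\phi$ is odd. Since $(\Pi_1)_{ik}=P\rho_{ik}/N$,

$$\frac1N\mathbb E\,\phi(Z^+)\cdot\Pi_1\phi(Z^-)=\frac P{N^2}\sum_{i,k}\rho_{ik}F(\sigma_\mu^2\tilde q_m\rho_{ik},A)+O(P/N).$$

The other overlaps are computed in the same way. We obtain (7) and

$$\tilde q_m(t+1)=F_\nu(\sigma_\mu^2\tilde q_m,A),\qquad\tilde q(t+1)=F(\sigma_\mu^2\tilde q_m+\sigma^2\tilde q,A). \tag{22}$$

The function $F_\nu$ is odd and strictly increasing in $a$, so $|\tilde q_m|<q_m$ persists. This closes the induction.

Conditioning also gives $\|m^+-m^-\|^2\to2\sigma_\mu^2(q_m-\tilde q_m)$. Expectations converge because the operator norm of $S$ has bounded moments. Subtracting (22) from (7) and letting $\eta\to0$ proves (8).

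**Persistence of activity.** For every $\nu$,

$$q_m(t+1)\ge\sigma_\mu^2\,\mathrm g(A(t))^2\,q_m(t). \tag{23}$$

The function $\mathrm g$ is decreasing and $A\le\sigma_\mu^2+\sigma^2$. Hence $q_m(t+1)\ge c_0q_m(t)$ for a constant $c_0\in(0,1]$.

The iterates of the increasing map $q\mapsto F(\sigma^2q,\sigma^2q)$, started at 1, decrease to $q^*$. By monotonicity and continuity, there are $n$ and $\alpha>0$ with the following property: if $q_m\le\alpha$ at times $t-n,\dots,t$, then $\sigma_\mu\mathrm g(A(t))>1$. In that case (23) gives $q_m(t+1)\ge q_m(t)$. Therefore

$$q_m(t)\ge c_0^{\,n+1}\min(\alpha,s^2)$$

for all $t$, uniformly in $\nu$.

**The exponent.** Put $\mathcal E=a\,\partial_aF_\nu/F_\nu-1$. By (7), the product (8) telescopes:

$$G(t)^2=\frac{\sigma_\mu^2q_m(t)}{s^2}\prod_{j<t}\big(1+\mathcal E(j)\big),\qquad\mathcal E=\frac{\sum_k(k-1)f_k\nu_{k-1}a^k}{F_\nu}. \tag{24}$$

We have $\mathrm g^2a\le F_\nu\le1$ and $\sum_kkf_ka^k\le a$, and $\nu_{k-1}\le\nu_2$ for $k\ge3$. Consequently,

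$$2f_3(A)a^3\nu_2\le\mathcal E\le\nu_2/\mathrm g(A)^2.$$

Both $a$ and $A$ stay in a compact subset of $(0,\infty)$ that does not depend on $\nu$. This proves (9).

Finally, let $p(t)$ be the squared amplification of the complete state. From (7) and (22),

$$p(t+1)=\mathbb E\big[\phi'(\sqrt AZ)^2\big]\big(G(t)^2+\sigma^2p(t)\big),\qquad p(t)\ge G(t)^2/\sigma_\mu^2.$$

If $\nu_2=0$, then (24) keeps $G$ between two positive constants, and (23) is an equality. Since $\phi'^2\le\phi'$,

$$\frac{p(t+1)}{\sqrt{q_m(t+1)}}\le\frac{\sigma^2}{\sigma_\mu}\,\frac{p(t)}{\sqrt{q_m(t)}}+C.$$

For $\sigma_\mu>\sigma^2$, the sequence $p(t)$ therefore stays between two positive constants as well. ∎
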